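# Representative Solutions for Bi-Objective Optimisation with a Near-Linear Number of Solver Calls

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-representative set of a bi-objective problem consists of $k$ Pareto optimal solutions that minimise the largest Manhattan distance from a point of the Pareto front to its nearest chosen solution. For integer objectives, Demirović and Schwind (2020) compute one with $O(k\log R_{UB})$ calls to a single-objective solver, where $R_{UB}$ is the length of the front divided by $k$. We remove the dependence on the objective values. Given an exact solver that accepts strict and non-strict linear constraints on the objectives, we prove that: 1) $O(k\log^5 k)$ calls suffice whenever the set of objective vectors is compact and the front is closed, in particular for every finite problem; 2) $O(k\log k\,(\log\log R_{UB})^4)$ calls suffice if the objectives are also integer-valued; and 3) every deterministic procedure that sees the problem only through such calls needs $\Omega(k\log k)$ of them in the worst case.

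## Introduction

A planner who weighs cost against completion time can inspect only a few plans, while the Pareto front may contain exponentially or infinitely many. A natural compromise is to present $k$ Pareto optimal solutions such that every other one is close to one of them. The largest remaining distance is the *radius*, and a set of minimum radius is called *representative*.

Demirović and Schwind (2020) showed that such a set can be found without enumerating the front. They test a candidate radius greedily with $O(k)$ solver calls and bisect over the radius. For integer objectives this takes $O(k\log R_{UB})$ calls (their Proposition 5), where $R_{UB}=\lfloor D/k\rfloor$ and $D$ is the distance between the two ends of the front. Each additional digit in the objective values thus costs further passes over the front, and for real values bisection need not reach the optimum. Two questions arise:

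1. Can an exact representative set be computed with a number of solver calls that depends on $k$ alone?
2. How close to linear in $k$ can this number be?

We answer both for problems with a compact set of objective vectors and a closed front, using the same distance and the same kind of solver call as that work. A deterministic procedure needs only $O(k\log^5k)$ calls. For integer objectives, a variant needs $O(k\log k\,(\log\log R_{UB})^4)$ calls, which improves on bisection once $\log R_{UB}$ grows faster than $\log k\,(\log\log k)^4$. Little room is left below that point: deterministic procedures restricted to solver calls need $\Omega(k\log k)$ of them already for $R_{UB}=32k^2$, so bisection is optimal there.

After related work and preliminaries, we first give a procedure that may compare any number with the optimal radius for free. We then show how to answer its comparisons cheaply, and end with the lower bound.

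## Related Work

The radius is the coverage measure of Sayın (2000), studied for constraint optimisation by Schwind et al. (2016). When the front is given as a list, it can be minimised by dynamic programming for two objectives (Vaz et al. 2015), and the problem is NP-hard for three (Boehmer and Wittmann 2025). For implicit fronts, Kirlik and Sayın (2024) prescribe the coverage error rather than the number of solutions.

The closest work is that of Demirović and Schwind (2020), whose bound is the best we know for the present problem. Our Propositions 1 and 2 are variants of their helper methods and greedy test. Both papers rely on the fact that a bi-objective front under the Manhattan distance is isometric to a subset of the line; see Emmerich (2026) for an explicit statement.

Our problem is therefore a discrete $k$-centre problem on the line. Fast algorithms exist for this and for related path partitioning problems (Han, Narahari, and Choi 1992; Chen, Li, and Wang 2013; Frederickson and Zhou 2017; Abrahamsen et al. 2017). They access points by rank, and their bounds grow with the number of points. A solver provides no ranks, and our fronts may be infinite.

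Running an algorithm at an unknown optimum and resolving its comparisons by a decision procedure is parametric search (Megiddo 1983). Making that procedure cheaper during the search is an idea of Frederickson (1991). Speculative execution with rollback is also classical (Jefferson 1985). Our contribution is a recursion whose number of comparisons depends on $k$ alone, together with cheap substitutes for the decision procedure that provably cause few rollbacks.

## Preliminaries

Two objectives $f_x,f_y$ are minimised, and we identify each solution with its objective vector. We assume that these vectors form a nonempty compact set and that the Pareto front $PF$ is closed. Without closedness, which can fail for mixed-integer programs, the minimum radius need not be attained. With $dist$ the Manhattan distance, the radius of $X\subseteq PF$ is
$$\max_{P\in PF}\min_{Q\in X}dist(P,Q).$$
A *$k$-representative set* has minimum radius $R^*$ among the subsets of size $\min(k,|PF|)$. We take $k\ge2$. Logarithms in asymptotic bounds are taken to be at least 1.

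A *solver call* minimises a linear function of $f_x,f_y$ under additional strict or non-strict linear inequalities on $f_x,f_y$. It returns an optimal solution or reports that none exists. Arithmetic is exact. A lexicographic optimisation takes two calls.

Let $\tau=f_x-f_y+\text{const}$. Pareto optimal solutions satisfy $dist(P,Q)=|\tau(P)-\tau(Q)|$. After finding the two ends of the front, we choose the constant so that the compact set $T=\tau(PF)$ has minimum $0$ and maximum $D$. Dividing $[0,D]$ into $k$ equal intervals and choosing a point of $T$ in each interval that meets $T$ shows that $R^*\le D/k$.

Put $T^+=T\cup[D,\infty)$ and, for $x\ge0$,
$$pred(x)=\max\{t\in T^+:t\le x\},\qquad succ(x)=\min\{t\in T^+:t\ge x\}.$$
A *query* at $x$ returns the values and one-sided limits of both functions at $x$.

**Proposition 1.** *A query takes at most eight solver calls.*

*Proof.* Only $x\le D$ needs the solver. Let $P$ minimise $(f_y,f_x)$ lexicographically subject to $\tau\le x$, and let $Q$ minimise $(f_x,f_y)$ subject to $\tau\ge x$.

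Suppose some $W$ strictly dominates $P$. Then $\tau(W)>x$, so $Q\le W<P$ in the order $(f_x,f_y)$. Since $\tau(Q)\ge\tau(P)$, it follows that $Q$ strictly dominates $P$. The symmetric statement holds for $Q$. Comparing $P$ with $Q$ therefore identifies one of them as Pareto optimal, say $P$, and then $\tau(P)=pred(x)$.

Now minimise $(f_x,f_y)$ subject to $f_y<f_y(P)$. By compactness, every solution is dominated by a Pareto optimal one. Hence this returns the immediate right neighbour of $P$ on the front, and has no optimum if there is no such neighbour. The left neighbour is treated symmetrically. If $\tau(P)<x$, the right neighbour exists because $T$ is closed, it gives $succ(x)$, and both functions are constant near $x$. If $\tau(P)=x$, the neighbours, or their absence, give the limits. ∎

**Walks.** Let $m=2k$ and $[c]=\{1,\dots,c\}$. Let $\rho_i$ be $pred$ for odd $i$ and $succ$ for even $i$. For $A\subseteq[m-1]$ and $R\ge0$, the *walk* of $A$ has *arrivals* $a_1,\dots,a_m$ and *positions* $x_0,\dots,x_{m-1}$ given by
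$$x_0=0,\qquad a_i=x_{i-1}+R,\qquad x_i=\begin{cases}\rho_i(a_i)&\text{if }i\in A,\\ a_i&\text{otherwise.}\end{cases}$$
We write $a_i^A(R)$ and $x_i^A(R)$ where needed. The *full walk* has $A=[m-1]$.

Positions are nondecreasing in $R$, and arrivals are strictly increasing. The one-sided limits of a walk at $R+$ and $R-$ thus follow the same recurrence, with the corresponding limits of $\rho_i$. A walk or a limit of it costs $|A|$ queries.

**Proposition 2.** *The full walk has $a_m(R)<D$ for $R<R^*$ and $a_m(R)>D$ for $R>R^*$. Given $R^*$, a $k$-representative set can be found with $O(k)$ queries.*

*Proof.* Since $x_{2j-2}\le x_{2j-1}\le x_{2j-2}+R$, the point $\min(x_{2j-1},D)\in T$ is within distance $R$ of all of $T\cap[x_{2j-2},a_{2j}]$. For $j<k$, no point of $T$ lies in $[a_{2j},x_{2j})$. So if $a_m(R)\ge D$, these $k$ points have radius at most $R$, and $R\ge R^*$.

Let $R>R^*$, and let $t_1\le\dots\le t_k$ be optimal centres. We show $x_{2j-1}\ge t_j$ by induction. This is clear if $x_{2j-2}\ge D$. Otherwise $x_{2j-2}$ belongs to $T$ and, if $j>1$, exceeds $t_{j-1}+R^*$. It is then covered by some $t_{j'}$ with $j'\ge j$, so $t_j\le a_{2j-1}$, as required. Thus $a_m\ge t_k+R>D$.

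Letting $R$ decrease to $R^*$ shows that the points $\min(x_{2j-1}(R^*+),D)$ lie in $T$ and have radius $R^*$. If fewer than $k$ are distinct, we add $0$, $D$ and then points found by querying midpoints between consecutive chosen points, as needed. Each such query finds a new point or shows that there is none in between. A query at a chosen point also yields the corresponding solution. ∎

## Computing a Representative Set When Comparisons Are Free

The procedure maintains an open interval $I=(lo,hi)$ of radii, initially $(0,R_{UB}+1)$. It also maintains an *anchor* $(\ell,v)$, initially $(0,0)$, such that the full walk has $x_\ell(R)=v$ for all $R\in I$.

A *comparison* at $z\in I$ replaces $I$ by $(lo,z)$ or $(z,hi)$. In this section a referee chooses the side. Propositions 3 to 5 hold whatever it chooses, which will later allow us to guess its answers.

**Definition 1 (Corridor).** A *corridor* $K$ starting at step $e$ is a sequence of nonempty open intervals $K_e,\dots,K_m$ with $K_i+I\subseteq K_{i+1}$ for $e\le i<m$.

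**Definition 2 (Task).** A *task* $(c,S,K)$ consists of a corridor $K$ starting at $e$, an integer $c$ with $\ell\le c<e$, and a set $S\subseteq\{e,\dots,m-1\}$. Its walk is that of $[c]\cup S$. A *verdict* is one of the following statements about this walk, holding for all $R\in I$:

- *inside*: $a_i(R)\in K_i$ for every $i\ge e$;
- *below*: $a_e(R)\le\inf K_e$;
- *above*: $a_e(R)\ge\sup K_e$;
- *merged*$(i,u)$: $i\in S$ and $x_i(R)=u$.

Anchors, corridors and verdicts remain valid when $I$ shrinks. The *root task* is $(m-1,\varnothing,K)$ with $e=m$ and $K_m=(D,\infty)$. If $R^*\in[lo,hi]$ is maintained, then by Proposition 2 its verdict determines $R^*$: *inside* gives $R^*=lo$, and *below* gives $R^*=hi$.

We use two helper methods:

- $hull(c)$ returns the corridor $H$ starting at $c+1$ with $H_i=\big(a_i^{[c]}(lo+),\,a_i^{[c]}(hi-)\big)$. It is not updated when $I$ later shrinks.
- $cut(i,y)$ makes a comparison at $(y-v)/(i-\ell)$ if this number lies in $I$. Afterwards $y$ is outside $J_i=v+(i-\ell)I$. The interval $J_i$ always refers to the current $I$.

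The key observation is that roundings can be switched on from right to left. If the newly added ones keep the walk inside the hull, the previous verdict survives.

**Proposition 3.** *Let $(c,S,K)$ be a task and $\ell\le c'\le c$. Split $S$ into $S_1$ and $S_2$, with all of $S_1$ preceding all of $S_2$, and put $S'=\{c'+1,\dots,c\}\cup S_1$. Let $o$ be a verdict for $(c',S_2,K)$ on $I$, and let $H=hull(c')$ be computed on $I$. If $(c',S',H)$ has the verdict inside on $I'\subseteq I$, then $o$ is a verdict for $(c,S,K)$ on $I'$.*

*Proof.* Put $A=[c]\cup S$, $A'=[c']\cup S_2$ and $s=\min(S_2\cup\{m\})$. Fix $R\in I'$. For $c'<i\le s$ we have $a_i^A(R)=a_i^{[c']\cup S'}(R)\in H_i$ and $a_i^{A'}=a_i^{[c']}$. Choosing $R_1\le R\le R_2$ in $I$ close enough to its ends therefore gives
$$a_i^{A'}(R_1)\le a_i^A(R)\le a_i^{A'}(R_2)$$
for these $i$. From step $s$ onwards, $A$ and $A'$ round at the same steps. By monotonicity, the inequalities extend to all later arrivals and to all positions from $x_s$ on. Each of the four verdicts passes from the two outer walks to the one between them. ∎

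Algorithm 1 solves a task with $c=\ell$ by adding one rounding at a time.

```
Algorithm 1: Sweep(S, K)
output: a verdict for (ℓ, S, K)
1  cut(e, inf K_e); cut(e, sup K_e)
2  o ← inside, below or above, as J_e lies relative to K_e
3  for i ∈ S in decreasing order do
4      (α, β) ← J_i
5      cut(i, succ(α)); cut(i, pred(β))
6      if J_i ⊆ (α, succ(α)) then o ← merged(i, ρ_i(α))
7      else if J_i ⊆ (pred(β), β) then o ← merged(i, ρ_i(β))
8  return o
```

**Proposition 4.** *Algorithm 1 is correct. It makes at most $2|S|$ queries and $2|S|+2$ comparisons.*

*Proof.* After line 2, $o$ is a verdict for $(\ell,\varnothing,K)$ by the corridor property. We show that after step $i$ is treated, $o$ is a verdict for $(\ell,\{j\in S:j\ge i\},K)$.

The walk of this task has $a_i(R)\in J_i$. In lines 6 and 7, $\rho_i$ takes the stated value on all of $J_i$. If neither line applies, line 5 ensures that $J_i\subseteq(succ(\alpha),pred(\beta))$, so $\rho_i(J_i)\subseteq[\alpha,\beta]$. Then $(\ell,\{i\},H)$ has the verdict *inside*, where $H$ is $hull(\ell)$ as of line 4. By Proposition 3, $o$ remains valid. The counts are immediate. ∎

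A sweep over all remaining steps might advance the anchor by only one step. Algorithm 2 avoids this waste by repeating a large piece of work only after a large advance. Let
$$g=\lceil\log_2m\rceil,\qquad s_h=(g-h+1)\,2^h.$$
Each task has a *height* $h$, and the root task has height $g$.

```
Algorithm 2: Settle(h, c, S, K)
output: a verdict for (c, S, K)
1  if h = 0 then return Sweep(S, K)
2  S_2 ← the min(|S|, s_{h−1}) largest elements of S;  S_1 ← S \ S_2
3  loop
4      c' ← min(c, ℓ + 2^{h−1} − 1)
5      o  ← Settle(h−1, c', S_2, K)
6      o' ← Settle(h−1, c', {c'+1,…,c} ∪ S_1, hull(c'))
7      if o' = inside then return o
8      write o' = merged(i, u)
9      if i > c then return o'
10     (ℓ, v) ← (i, u)
```

**Proposition 5.** *Algorithm 2 is correct. Every active task of height $h$ satisfies $0\le c-\ell<2^h$ and $|S|\le s_h$. The number of tasks started at height $h$ is at most*
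$$N_h=(2(g-h)+1)\,2^{g-h}.$$
*This remains true if, between runs of Algorithm 1, $I$ is shrunk arbitrarily or a task is ended early with a correct verdict.*

*Proof.* The invariants hold for the root. The anchor only advances, and line 10 never moves it past the value $c$ of an active task. Together with line 4, this gives $0\le c-\ell<2^h$. In particular, $c=\ell$ at height 0. The set in line 5 has at most $s_{h-1}$ elements. The set in line 6 has at most $2^h+(s_h-s_{h-1})=s_{h-1}$.

The walk in line 6 has its arrival at step $c'+1$ inside the hull, so $o'$ is *inside* or *merged*. Line 7 is correct by Proposition 3. In line 8, the walks of $[c]\cup S_1$ and $[c]\cup S$ agree through step $i$, which justifies line 9. If $i\le c$, they also agree with the full walk through step $i$, which justifies line 10.

An iteration that reaches line 10 has $c'<i\le c$, so it has advanced $\ell$ by at least $2^{h-1}$ since line 4. Iterations at the same height are disjoint in time, so at most $2^{g-h+1}$ of them reach line 10. Every task has at most one other iteration. Hence at most $2(N_h+2^{g-h+1})=N_{h-1}$ tasks start at height $h-1$. None of these arguments is affected by extra shrinking or early endings. ∎

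Algorithm 2 thus finds $R^*$ with $O(N_0s_0)=O(k\log^2k)$ comparisons. Answering each by a full walk already settles our first question, with $O(k^2\log^2k)$ solver calls.

## Computing a Representative Set with Few Solver Calls

We now let each task act as a provisional referee for its own subtasks.

**Definition 3 (Signature).** The *signature* $\sigma(R)$ of a task is $0$ if its walk has $a_i(R)\in K_i$ for all $i\ge e$. Otherwise, let $i\ge e$ be the first step where this fails. Then $\sigma(R)=m+1-i$ if $a_i(R)\ge\sup K_i$, and $\sigma(R)=-(m+1-i)$ if $a_i(R)\le\inf K_i$.

**Proposition 6.** *The signature is nondecreasing. For a task of height $h$, it can be evaluated at any $R\in I$, at $lo+$ or at $hi-$ with at most $(g-h+2)2^h$ queries. If it is constant on $I$, one evaluation yields a verdict.*

*Proof.* Let $R<R'$. If the walk for $R$ first leaves the corridor upwards at step $i$, the walk for $R'$ cannot leave downwards before $i$, and it leaves upwards by step $i$. The symmetric statement holds if the walk for $R'$ first leaves downwards. In all other cases $\sigma(R)\le0\le\sigma(R')$.

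Started from the anchor, the walk costs $c-\ell+|S|\le2^h+s_h$ queries. Arrivals are strictly increasing, so their limits determine the limits of $\sigma$.

Suppose $\sigma$ is constant on $I$. The value 0 gives *inside*, and an exit at step $e$ gives *below* or *above*. Consider an upward exit at step $i+1>e$. Since $K_i+I\subseteq K_{i+1}$, we have $a_i(R)<\sup K_i\le x_i(R)$ for all $R\in I$. Hence $i\in S$, $\rho_i=succ$, and $x_i(R)=succ(\sup K_i)$ does not depend on $R$. This gives *merged*. Downward exits are symmetric. ∎

For an integer $\mu$, call $\theta=\inf\{R\ge0:\sigma(R)\ge\mu\}$ the *threshold* of $\mu$. Then $\sigma(z)\ge\mu$ implies $\theta\le z$, and $\sigma(z)<\mu$ implies $\theta\ge z$. For the root task, the threshold of $0$ is $R^*$.

Let $d=g$; we will lower $d$ for integer objectives. Put
$$n_h=(d+2)\,2^h,\qquad B_h=8d\,n_h.$$
Algorithm 3 continues the active task of height $h$ within the budget $B_h$, keeping the threshold of $\mu$ in $[lo,hi]$. The *state* consists of $I$, the anchor and the recursion stack of Algorithm 2.

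```
Algorithm 3: Advance(h, μ)
(σ is the signature of the active task of height h)
1  if h = 0 then run Sweep to its end, keeping (lo, z) at a
       comparison exactly when σ(z) ≥ μ, and return
2  while the task has not ended and this call's charge is below B_h do
3      start the next subtask unless one is active; let σ' be its signature
4      σ⁻ ← σ'(lo+);  σ⁺ ← σ'(hi−)
5      if σ⁻ = σ⁺ then end the subtask with the verdict of Proposition 6
6      else
7          save the state, whose interval we call (lo, hi)
8          Advance(h−1, ⌈(σ⁻ + σ⁺)/2⌉), leaving the interval (lo', hi')
9          if lo' > lo and σ(lo') ≥ μ then restore;  I ← (lo, lo')
10         else if hi' < hi and σ(hi') < μ then restore;  I ← (hi', hi)
11     if the subtask has ended, process its verdict as in Algorithm 2
```

Lines 9 and 10 evaluate $\sigma$ from the saved anchor. If either restores the state, the call in line 8 is *rejected*.

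A call at height 0 is charged $B_0$, which covers its queries by Proposition 4. Each pass of the loop is charged $4n_h$ plus the charge of its recursive call. This covers a hull, two values of $\sigma'$ and two values of $\sigma$. Restoring a state does not refund charges. The complete procedure runs $Advance(g,0)$ on the root task, with an unlimited budget for this one call.

**Proposition 7.** *If the threshold of $\mu$ lies in $[lo,hi]$ when $Advance(h,\mu)$ starts, it does so after every pass and on return. A rejection at least halves $\sigma'(hi-)-\sigma'(lo+)$.*

*Proof.* The first claim follows from the rule in line 1 and from the tests in lines 9 and 10.

For the second, let $\mu'=\lceil(\sigma^-+\sigma^+)/2\rceil$. Since $\sigma^-<\mu'\le\sigma^+$, its threshold for $\sigma'$ lies in $(lo,hi)$. By the first claim it also lies in $[lo',hi']$. After a rejection, either $\sigma'<\mu'$ throughout the new interval or $\sigma'\ge\mu'$ throughout it. ∎

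A rejected call therefore still makes progress on its subtask. This leads to our main result.

**Theorem 1.** *Suppose the set of objective vectors is compact and the Pareto front is closed. A $k$-representative set for the Manhattan distance can be computed deterministically with*

1. *$O(k\log^5k)$ solver calls;*
2. *$O(k\log k\,(\log\log R_{UB})^4)$ solver calls, if the objectives are integer-valued.*

*Proof.* (1) A call at height $h<g$ is charged at most $4B_h$. Indeed, by induction its charge is at most $B_h+4n_h+4B_{h-1}\le4B_h$.

Say that a call is *kept* if neither it nor any enclosing call is rejected. The kept calls together perform one execution of Algorithm 2, with extra shrinking and early endings. By Proposition 5, this execution starts at most $N_h$ tasks at height $h$.

Let $C_h$ be the total charge of the kept calls at height $h$, including the charges of their rejected subcalls. The passes of these calls are of three kinds.

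- The subtask ends, in line 5 or in an accepted call. There are at most $N_{h-1}$ such passes.
- An accepted call exhausts its budget. There are at most $C_{h-1}/B_{h-1}$ such passes.
- The call is rejected. Signatures are integers in $[-m,m]$, and $I$ only shrinks in the kept execution. By Proposition 7, there are at most $(g+2)N_{h-1}$ such passes.

We have $4n_h/B_{h-1}=1/d$ and $N_hB_h=O(md^3)$. Therefore
$$
\begin{aligned}
C_h&\le\Big(1+\frac1d\Big)C_{h-1}+4n_hN_{h-1}+(g+2)N_{h-1}(4n_h+4B_{h-1})\\
&\le\Big(1+\frac1d\Big)C_{h-1}+O(mgd^3).
\end{aligned}\tag{1}
$$
Since $C_0\le N_0B_0$ and $(1+1/d)^d<3$, applying Eq. 1 over $d$ levels gives $C_g=O(mgd^4)=O(k\log^5k)$.

This bound holds after any finite number of passes of the root call, so the procedure terminates. By Proposition 7 it ends with $R^*\in[lo,hi]$, and the verdict of the root determines $R^*$. Propositions 1 and 2 complete the proof.

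(2) Let $L=\lceil\log_2(R_{UB}+1)\rceil$ and $d=\lceil\log_2(L+2)\rceil$. If $d\ge g$, part 1 gives the bound.

Otherwise, stop the recursion at height $h_0=g-d$. For $h\ge h_0$, a signature still costs at most $n_h$ queries, and $N_hB_h=O(md^3)$. A call at height $h_0$ now repeatedly compares at $\lfloor(lo+hi)/2\rfloor$, using the rule of line 1, until its budget is exhausted. Each comparison is charged $n_{h_0}$. In addition, a call at any height stops if $hi-lo=1$ before its next pass or comparison.

All endpoints remain integers, so the kept calls make at most $L$ comparisons. Hence $C_{h_0}\le Ln_{h_0}=O(md)$. At each height, at most one kept call ends by the new stopping rule, so the final bound in Eq. 1 still holds. Applying it over $d$ levels gives $C_g=O(mgd^4)$.

At the end, either the root has a verdict or $hi-lo=1$. In the latter case the integer $R^*$ equals $lo$ or $hi$, and one full walk at $lo+\frac12$ decides which. ∎

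Apart from solver calls, both procedures use a number of arithmetic operations polynomial in $k$.

## A Lower Bound on the Number of Solver Calls

A linear number of calls is not achievable deterministically.

**Theorem 2.** *Every deterministic procedure that computes a $k$-representative set, and accesses the problem only through solver calls, makes $\Omega(k\log k)$ calls on some instance with integer objectives and $R_{UB}=32k^2$.*

*Proof.* Let $m=2k$ be large, $R_0=2m^2$ and $D=mR_0$. The solutions are the vectors $(t,-t)$ for $t$ in a set $T\subseteq\{0,\dots,D\}$ containing $0$ and $D$. All are Pareto optimal, and $R_{UB}=2D/k=32k^2$. In this proof we halve all distances, so that they are measured in $t$.

A solver call asks for the least or greatest point of $T$ in an interval. It is answered by one *probe*, which returns $pred(x)$ and $succ(x)$ at an integer $x\in[0,D]$. The radius of $k$ given points can be found with $2k$ probes around the midpoints between consecutive ones. It is thus enough to show that determining $R^*$ takes $\Omega(k\log k)$ probes.

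*The adversary.* It starts with $T=\{0,\dots,D\}$, answers according to the current $T$, and marks the points it returns. It deletes only unmarked points, so earlier answers stay correct.

Let $\lambda=\lfloor\sqrt m\rfloor$, let $r$ be the largest integer with $32^{2r}\le\lambda$, and put $w_q=32^{2r-q}$ for $0\le q\le r$. After round $q$, the adversary holds a radius $R_q$ and reference points $y_q(i)$, starting with $y_0(i)=iR_0$. For $1\le i<m$, the *zone* $Z_q(i)$ is the closed interval of radius $mw_q/10$ around $y_q(i)$. The zones $Z_0(i)$ are pairwise disjoint and lie in $(0,D)$.

Group the steps in $[m/4,3m/4]$ into blocks of $\lambda$ consecutive steps, discarding any remainder. Each of the $r$ rounds uses one block, so at least $m/(4\lambda)$ blocks are always unused. We maintain that after round $q$, the zones $Z_q(i)$ of unused blocks contain at most $m/32$ marked points in total.

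*Round $q$.* The adversary answers $\lfloor m/64\rfloor$ probes. The zones $Z_{q-1}(i)$ of unused blocks then contain at most $m/16$ marked points, so some unused block has at most $\lambda/4$. Since $2w_q\le\lambda/16$, this block has at least $2w_q+1$ even steps whose zones contain no marked point.

The adversary has two options, $\Delta=w_q$ and $\Delta=2w_q$. It takes such steps $i_0<\dots<i_\Delta$ and *thins* each $i_j$, by deleting from $Z_{q-1}(i_j)$ all points not congruent to $jm$ modulo $2m$. It then sets
$$R_q=R_{q-1}-\Delta,\qquad y_q(i)=y_{q-1}(i)-i\Delta+m\,|\{j\ge1:i_j\le i\}|.$$
Thus $y_q(m)=D$. Each reference point moves by at most $2mw_q$, so $Z_q(i)\subseteq Z_{q-1}(i)$.

For a step $i$ in any other block, the two options give reference points that differ by $iw_q$ or $(m-i)w_q$. This is at least $mw_q/4$, so the two zones are disjoint. One option therefore leaves at most $m/32$ marked points in the zones of unused blocks, and the adversary takes it.

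*The optimal radius.* We claim that for either option in round $r$,
$$R_r-13r\le R^*\le R_r.\tag{2}$$
Let $\delta=R_0-R_r$, so that $\delta<w_0\le\lambda$. Consider the idealised walk of radius $R_r$ that rounds up to the prescribed residue class at thinned steps and rounds nowhere else. In a used block, the rounding at $i_0$ adds less than $2m$. For $j\ge1$, the rounding at $i_j$ adds exactly $m+(i_j-i_{j-1})\delta$, because $2m$ divides $R_0$ and $(i_j-i_{j-1})\delta<m$.

Each used block therefore adds less than $3m$ to $x_i-y_r(i)$. Hence $0\le x_i-y_r(i)\le3mr$ and $y_r(i)-m\le a_i\le x_i$. Since $3r\le w_r/10$, both $a_i$ and $x_i$ lie in $Z_r(i)$ for all $i<m$. The zones are nested, so the idealised walk is the full walk. It follows that $D\le a_m(R_r)\le D+3mr$, and Proposition 2 gives $R^*\le R_r$.

Now let $R'=R_r-13r$ and $i=\lfloor3m/4\rfloor$. The integers $x_i(R_r)+nR'$ for $n\ge1$ lie beyond all thinned zones, so they belong to $T^+$. By monotonicity,
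$$a_m(R')\le x_i(R_r)+(m-i)R'\le D+3mr-\tfrac{13}{4}mr<D.$$
Hence $R^*\ge R'$, which proves Eq. 2.

The two options in round $r$ are both consistent with all answers given. Their values of $R_r$ differ by $32^r>13r$, so their optimal radii differ. More than $r\lfloor m/64\rfloor=\Omega(k\log k)$ probes are therefore needed. ∎

## Conclusion

For bi-objective problems with a compact set of objective vectors and a closed front, an exact representative set under the Manhattan distance can be computed with a number of solver calls that depends on $k$ alone. The deterministic worst-case number lies between $\Omega(k\log k)$ and $O(k\log^5k)$. We have not implemented the procedure, and its constants make it unlikely to beat bisection for moderate objective ranges. It remains open to determine the exact power of the logarithm, and whether randomisation allows $O(k)$ calls.
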